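\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Nreg}{\mathcal{N}^{\mathrm{reg}}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\J}[1]{\ensuremath{(\mathrm{J}_{#1})}}
\newcommand{\Q}{\ensuremath{(\mathrm{Q})}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\ord}{ord}

\begin{document}
\title{Which Functions Are Quadratic Neural Networks?}
\author{Claude}
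\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
ReLU networks compute exactly the continuous piecewise affine functions. We study the corresponding question for the Rectified Quadratic Unit (ReQU), $\max(0,x)^2$, and answer it completely for two variables. A function on $\R^2$ is a ReQU network if and only if it is a $C^1$ piecewise polynomial whose symmetric second derivative is a quadratic form at every point. The pieces may be bounded by arbitrary singular algebraic curves, and the last condition is not automatic. For splines on polyhedral partitions we obtain a criterion in terms of iterated jumps: every $j$-fold jump must vanish to order $j+1$. For a compactly supported spline $f$, this is equivalent to $\int|\hat f|^{1/2}<\infty$. The criterion is sufficient in every dimension. It is necessary for all networks up to dimension three, and in every dimension for networks without degenerate neurons. Finally, we determine, in every dimension, which splines ReQU networks can approximate uniformly together with their second derivatives.
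\end{abstract}

\section{Introduction}

Approximation theorems for neural networks usually begin with an exact representation. One shows that the networks contain some classical family of functions, and the approximation properties of that family then carry over. For the ReLU activation the reach of this method is known, since the networks are precisely the continuous piecewise affine functions \cite{Arora}.

The ReQU activation $\rho(t)=\max(0,t)^2$ is studied largely because of what it represents without error. Abdeljawad \cite{Abd} uses exact products, exact polynomials and an exact smooth partition of unity to approximate H\"older functions at a depth that does not depend on the accuracy. He also suggests that ReQU networks gain smoothness from depth, and proposes to study them in norms that involve derivatives. These points lead to a basic question: \emph{which functions are ReQU networks?}

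Every ReQU network is a $C^1$ piecewise polynomial, and in one variable the converse holds. In two variables it fails. The $C^1$ quadratic spline
\begin{equation}\label{eq:example}
f(x,y)=\mathbf 1_{\{x>0\}}\bigl(\rho(y)-3\rho(y-x)+3\rho(y-2x)-\rho(y-3x)\bigr)
\end{equation}
is not a ReQU network of any width or depth. The reason is that, up to second order, a deep ReQU network looks like a shallow one at every point. Our main result is that this is the only obstruction in the plane. Cusps, tangencies and singularities of high multiplicity in the partition impose no further condition. In three variables a second obstruction appears, and for splines it is the last one.

\subsection{Prior and Related Work}

The description of ReLU networks is due to Arora et al.\ \cite{Arora}, and two hidden layers are now known to suffice \cite{Brunck}. One hidden layer does not suffice, because the kinks of a shallow network extend over whole hyperplanes \cite{HLXZ}. Our second-order obstruction is an infinitesimal version of this observation, which for ReQU persists at every depth.

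ReQU networks represent polynomials \cite{LTY} and $C^1$ tensor-product splines \cite{Belomestny}; the use of splines in this setting goes back to Mhaskar \cite{Mhaskar}. More is known when ReLU units are allowed alongside higher powers. Such mixed networks represent Lagrange finite elements \cite{HeXu,OS} and indeed all continuous splines, for which Hu and Xu \cite{HuXu} have determined the optimal depth. These constructions use maxima and minima, which are not $C^1$ and are therefore unavailable to us.

For curved partitions, the mixed problem is the Pierce--Birkhoff problem. It asks whether every continuous piecewise polynomial is obtained from polynomials by maxima and minima \cite{HI}. Mah\'e \cite{Mahe} proved this for two variables, Lai and Lim \cite{LL} proved it for splines, and Lai, Lim and Ren \cite{LLR} showed that it is false in general. Our main theorem is the ReQU counterpart of Mah\'e's theorem, and we borrow his idea of truncating a polynomial along one of its roots. We are not aware of an earlier necessary and sufficient criterion for deep ReQU networks in more than one variable. Table~\ref{tab} gives a comparison.

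Iterated jumps along flags come from the work of Varchenko and Gelfand \cite{VG}, and were applied to piecewise affine functions in \cite{KPS}. The recursion \eqref{eq:euler} below is a case of Euler's identity for the volume of a polytope, as used by Lasserre \cite{Lasserre}. The residue computation in Appendix~\ref{app:fourier} is in the spirit of Brion and Vergne \cite{BV}.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
 & Activation & Targets & Representable\\ \hline
\cite{Arora} & ReLU & all functions on $\R^d$ & iff continuous, piecewise affine\\ \hline
\cite{Mahe} & mixed & all functions on $\R^2$ & iff continuous, piecewise polynomial\\ \hline
\cite{HuXu,LL} & mixed & splines on $\R^d$ & iff continuous\\ \hline
\cite{Belomestny} & ReQU & tensor-product splines & if $C^1$\\ \hline
This work & ReQU & all functions on $\R^2$ & iff $C^1$, piecewise polynomial, \Q\\ \hline
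This work & ReQU & splines on $\R^3$ & iff \J1, \J2, \J3\\ \hline
This work & ReQU, regular & splines on $\R^d$ & iff \J1, \dots, \J d\\ \hline
\end{tabular}
\caption{Exact representation at unrestricted width and depth. The conditions \Q{} and \J j, and regular networks, are defined in Section~\ref{sec:prelim}.}\label{tab}
\end{table}

\subsection{Contributions}
\begin{itemize}
\item We describe all ReQU networks of two variables (Theorem~\ref{thm:main}).
\item We describe all splines of three variables that are ReQU networks. In every dimension we describe the splines that are regular networks, meaning that no neuron has a degenerate zero (Theorem~\ref{thm:spline}). For compactly supported splines we express the criterion through the Fourier transform (Theorem~\ref{thm:fourier}).
\item We determine which splines, and which planar piecewise polynomials, are limits of ReQU networks in $W^{2,\infty}$ (Theorem~\ref{thm:hessian}).
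\end{itemize}
Two cases remain open: curved partitions for $d\ge3$, and splines computed by non-regular networks for $d\ge4$. We show by an example that the answer in the second case is different. We do not try to optimize width or depth.

\subsection{Notation}
We write $t_+=\max(0,t)$, $\rho(t)=t_+^2$ and $H(t)=\mathbf 1_{\{t>0\}}$. For a polynomial $q$, the number $\ord_xq$ is the lowest degree in its Taylor expansion at $x$, with $\ord_x0=\infty$. The relation $A\lesssim B$ means $A\le CB$ with a constant that does not depend on the point. Hessians are measured in the operator norm.

\subsection{Outline}
Section~\ref{sec:prelim} introduces the local conditions and the networks. Section~\ref{sec:main} states the results and derives them from four lemmas, which are proved in Appendix~\ref{app:proofs}. Appendix~\ref{app:fourier} contains the Fourier criterion.

\section{Preliminaries}\label{sec:prelim}

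\subsection{Piecewise polynomials and their jumps}

A function is \emph{piecewise polynomial} if $\R^d$ is a finite union of semialgebraic sets on each of which it is a polynomial. It is a \emph{spline} if it is a polynomial on each \emph{cell}, that is, each component of the complement of some finite set of affine hyperplanes. Splines need not be continuous, and we identify splines that agree almost everywhere.

\begin{definition}
A function $f$ satisfies \Q{} if, for every $x$, the limit
\[
Q_xf(h)=\lim_{t\to0}\frac{f(x+th)+f(x-th)-2f(x)}{t^2}
\]
exists for all $h$ and is a quadratic form in $h$.
\end{definition}

Let $f$ be a spline, $x$ a point, and $e=(e_1,\dots,e_d)$ a basis of $\R^d$. For $s\in\{\pm1\}^d$ put
\[
h_s(\epsilon)=s_1\epsilon^de_1+s_2\epsilon^{d-1}e_2+\dots+s_d\epsilon e_d .
\]
For small $\epsilon>0$ the point $x+h_s(\epsilon)$ stays in one cell. Let $f_s$ be the polynomial of that cell.

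\begin{definition}
For $1\le j\le d$, the \emph{$j$-fold jump} of $f$ at $(x,e)$ is the polynomial
\[
\Delta_jf=\sum_{s_1,\dots,s_j=\pm1}s_1\cdots s_j\,f_{(s_1,\dots,s_j,1,\dots,1)} .
\]
The spline $f$ satisfies \J j if $\ord_x\Delta_jf\ge j+1$ for all $x$ and $e$.
\end{definition}

The nonzero one-fold jumps at $x$ are differences of pieces across facets that contain $x$, and all such differences occur. Hence \J1 says that $f\in C^1$. A two-fold jump records how such a difference changes along its hyperplane, and so on.

\begin{lemma}\label{lem:slice}
\begin{enumerate}
\item[(a)] A continuous spline satisfies \J j if its restrictions to all $j$-dimensional affine subspaces do.
\item[(b)] If $f$ is a $C^1$ spline on $\R^2$ and $Q_xf$ is a quadratic form, then $\ord_x\Delta_2f\ge3$ for every basis $e$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $F=x+\operatorname{span}(e_{j+1},\dots,e_d)$. Fix a small $\epsilon$ and let $z\in F$ be close to $x+\sum_{i>j}\epsilon^{d+1-i}e_i$. Every hyperplane of $f$ through $z$ contains $F$, and the $j$-fold jumps at $(z,e)$ and $(x,e)$ are the same polynomial. Its restriction to $z+\operatorname{span}(e_1,\dots,e_j)$ is the $j$-fold jump of the restricted spline, so it has order at least $j+1$ at $z$. This holds for an open set of $z\in F$. Hence, in coordinates centered at $x$ with basis $e$, every monomial of $\Delta_jf$ has degree at least $j+1$ in the first $j$ variables.

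(b) The terms of degree at most one cancel because $f\in C^1$. Let $q_s$ be the quadratic term of $f_s$ at $x$. Then $Q_xf=q_s+q_{-s}$ on an open cone, and hence everywhere. Thus $q_{++}+q_{--}=q_{+-}+q_{-+}$.
\end{proof}

\subsection{ReQU networks}

\begin{definition}
Let $\cN_d$ be the set of functions $A_L\circ\rho\circ A_{L-1}\circ\dots\circ\rho\circ A_1:\R^d\to\R$, where $L\ge1$, the $A_l$ are affine maps between spaces of any finite dimensions, and $\rho$ acts on each coordinate. Each hidden neuron computes $\rho(g)$ for some $g\in\cN_d$. The network is \emph{regular} if each such $g$ has a nonzero gradient at each of its zeros. We denote by $\Nreg_d$ the set of functions computed by regular networks.
\end{definition}

A $C^1$ piecewise polynomial has finitely many critical values, since it is constant on each of the finitely many components of its critical set. So only finitely many biases make a given neuron degenerate, and almost every choice of parameters in any architecture is regular.

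We have $(g-c)^2=\rho(g-c)+\rho(c-g)$. Using two regular values $c$ of $g$, one further layer reproduces both $g$ and $g^2$, as in \cite{Abd,LTY}. Networks can therefore be brought to equal depth, added and multiplied. Consequently $\cN_d$ and $\Nreg_d$ are algebras that contain the polynomials. The first is closed under $g\mapsto\rho(g)$, and so is the second whenever $0$ is a regular value of $g$.

\section{The functions computed by deep ReQU networks}\label{sec:main}

\begin{theorem}\label{thm:main}
A function $f:\R^2\to\R$ belongs to $\cN_2$ if and only if it is piecewise polynomial, is of class $C^1$, and satisfies \Q.
\end{theorem}

In particular, every $C^2$ piecewise polynomial of two variables is a ReQU network. For polyhedral partitions we can pass to higher dimensions.

\begin{theorem}\label{thm:spline}
Let $f$ be a spline on $\R^d$.
\begin{enumerate}
\item[(a)] We have $f\in\Nreg_d$ if and only if $f$ satisfies \J1, \dots, \J d.
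\item[(b)] If $d\le3$, or if $f$ has degree at most three, these conditions are also equivalent to $f\in\cN_d$.
\item[(c)] The restriction in (b) is sharp: some quartic spline lies in $\cN_4\setminus\Nreg_4$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Every $C^d$ spline on $\R^d$ is a ReQU network. For $d\le3$, no nonzero compactly supported spline of degree at most $d$ is a ReQU network.
\end{corollary}
\begin{proof}
If $f\in C^d$, all pieces at $x$ agree to order $d$, so every jump has order at least $d+1$. If $f$ has degree at most $d$, then \J d says that all $d$-fold jumps vanish. Regard $f$ as a piecewise constant map into the vector space of polynomials. A compactly supported map of this kind with no $d$-fold jumps is zero. This is clear for $d=1$. For $d>1$, its jump across each hyperplane is zero by induction, so the map is constant.
\end{proof}

Box splines with $2d$ directions in general position have degree $d$ and class $C^{d-1}$ \cite{BHR}. So the smoothness in Corollary~\ref{cor} cannot be lowered for $d\le3$.

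Call a continuous function \emph{approximable} if on every ball it is a limit of ReQU networks in the norm of $W^{2,\infty}$.

\begin{theorem}\label{thm:hessian}
A piecewise polynomial on $\R^2$ is approximable if and only if it belongs to $\cN_2$. A spline on $\R^d$, $d\ge2$, is approximable if and only if it satisfies \J1 and \J2.
\end{theorem}

\begin{remark}
For the function \eqref{eq:example}, the values of $Q_0f(1,y)$ at $y=-2,-1,0,1$ are $0,0,0,1$. Their third difference is $1$, while it is $0$ for any network $\Phi$. Since $|Q_0(f-\Phi)(h)|\le\|D^2(f-\Phi)\|_\infty|h|^2$, every network has $\|D^2(f-\Phi)\|_\infty\ge1/16$ on every neighborhood of the origin. In contrast, a $C^2$ cubic box spline on $\R^3$ is approximable, although it is not a network.
\end{remark}

We begin the proofs with necessity. The next lemma makes precise a sense in which nested rectifications are smoother than single ones.

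\begin{lemma}\label{lem:nec}
Every $f\in\cN_d$ is a $C^1$ piecewise polynomial that satisfies \Q. A spline in $\cN_d$ satisfies \J j for $j\le\min(d,3)$. A spline in $\Nreg_d$ satisfies \J j for all $j\le d$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:nec}. \end{proof}

For sufficiency we need a replacement for the minimum of several numbers. Define
\[
G(y_1,\dots,y_n)=\int_0^\infty\prod_{k=1}^n(y_k-t)_+\,dt,\qquad
D(z;y_1,\dots,y_n)=\int_0^\infty H(z-t)\prod_{k=1}^n(y_k-t)_+\,dt,
\]
with $n\ge1$ for $G$ and $n\ge0$ for $D$. For an integer $a\ge0$, let $\cB_a$ be the span of the functions
\begin{equation}\label{eq:term}
q\prod_{k=1}^n(\ell_k)_+\prod_{i=1}^bH(m_i),\qquad n\ge0,\quad 0\le b\le a,
\end{equation}
where $q$ is a polynomial and the $\ell_k,m_i$ are affine. Let $\cB_{-1}$ be the span of the polynomials and the functions $q\,G(\ell_1,\dots,\ell_n)$.

\begin{lemma}\label{lem:euler}
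For all affine functions $m,\ell_1,\dots,\ell_n$ on $\R^d$, we have $D(m;\ell_1,\dots,\ell_n)\in\cB_0$ and $G(\ell_1,\dots,\ell_n)\in\Nreg_d$. In particular, $\cB_{-1}\subset\cB_0\cap\Nreg_d$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:euler}. \end{proof}

For $a\ge-1$, let $\cC_a$ be the space of splines with $\ord_x\Delta_jf\ge j-a$ for all $j$, $x$ and $e$. Thus $\cC_{-1}$ is defined by \J1, \dots, \J d. Each order of vanishing that is missing costs one Heaviside factor:

\begin{proposition}\label{prop}
In every dimension, $\cC_a\subset\cB_a$ for all $a\ge-1$.
\end{proposition}
\begin{proof}
We use induction on the sum of the dimension and the degree, for all $a$ at once. The cases $d=0$ and $f=0$ are trivial. Let $f\in\cC_a$. Its cellwise partial derivatives have lower degree and lie in $\cC_{a+1}$. So they are sums of terms \eqref{eq:term} with $b\le a+1$, in which we may take all affine functions to be nonconstant. Let $\Pi_1,\dots,\Pi_N$ be the hyperplanes of $f$, with $\Pi_i=\{\lambda_i=0\}$.

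Choose a vector $w$ along which none of these finitely many affine functions is constant. By scaling, and by the identities $(-\ell)_+=\ell_+-\ell$ and $H(-m)=1-H(m)$, we may assume that each of them satisfies $\ell(x-tw)=\ell(x)-t$. After subtracting a polynomial, we may also assume that $f=0$ on the cell where all $\lambda_i<0$. Then $\partial_wf$ is a sum of terms \eqref{eq:term} with $b\le a+1$ and distinct $m_i$. We can take $n+b\ge1$ in every term, because the purely polynomial part vanishes on the open set where all the affine functions are negative.

Let $J_i$ be the jump of the values of $f$ across $\Pi_i$ in the direction $w$. It is a spline on $\Pi_i$. For almost every $x$, the line $x+\R w$ meets the hyperplanes one at a time, and
\begin{equation}\label{eq:ftc}
f(x)=\int_0^\infty(\partial_wf)(x-tw)\,dt+\sum_{i=1}^NH(\lambda_i(x))\,J_i\bigl(x-\lambda_i(x)w\bigr).
\end{equation}

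Consider the sum first. If $a\le0$, then $J_i=0$. If $a\ge1$, take $e_1=w$ and $e_2,\dots,e_d$ parallel to $\Pi_i$. Then $\Delta_jJ_i$ is the restriction of $\Delta_{j+1}f$ to $\Pi_i$, so $J_i\in\cC_{a-1}$. By induction $J_i\in\cB_{a-1}$, and the sum in \eqref{eq:ftc} lies in $\cB_a$.

The integral in \eqref{eq:ftc} is a sum of terms
\[
\int_0^\infty q(x-tw)\prod_{k=1}^n(\ell_k(x)-t)_+\prod_{i=1}^bH(m_i(x)-t)\,dt .
\]
If $b=0$, expand $q(x-tw)$ in powers of $\ell_1(x)-t$, with coefficients that are polynomials in $x$. On the support of the integrand these are powers of $(\ell_1(x)-t)_+$, so the term lies in $\cB_{-1}\subset\cB_a$. If $b\ge1$, then $a\ge0$, and almost everywhere
\[
\prod_{i=1}^bH(m_i-t)=\sum_{i=1}^bH(m_i-t)\prod_{i'\ne i}H(m_{i'}-m_i).
\]
In the $i$th summand, expand $q(x-tw)$ in powers of $m_i(x)-t$. The term becomes a polynomial combination of functions $D(m_i;\dots)$, each multiplied by $b-1\le a$ Heaviside factors. By Lemma~\ref{lem:euler} it lies in $\cB_a$.
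\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spline}]
Part (a) follows from Lemma~\ref{lem:nec} and the inclusions $\cC_{-1}\subset\cB_{-1}\subset\Nreg_d$. Lemma~\ref{lem:nec} then gives (b) for $d\le3$. If $d>3$ and $f\in\cN_d$ has degree at most three, \J3 forces all three-fold jumps to vanish. Higher jumps are signed sums of three-fold jumps, so they vanish too.

For (c), use coordinates $(y,x_1,x_2,x_3)$, let $(c_0,c_1,c_2)=(1,-2,1)$, and put
\[
g=\sum_{n\in\{0,1,2\}^3}c_{n_1}c_{n_2}c_{n_3}\,\rho(y-n\cdot x),\qquad u=32\sum_{i=1}^3\rho(-x_i).
\]
A second difference of $\rho$ with step $x_i$ is at most $2x_i^2$ in absolute value, so $|g|\le32x_i^2$ for each $i$. Hence the network $f=\rho(g-u)+\rho(-g-u)$ equals $g^2$ where all $x_i\ge0$, and equals $0$ elsewhere. It is a quartic spline. At the origin, with the standard basis, $f_s=0$ unless $s=(1,1,1,1)$, and then $f_s=y^4$. So $\Delta_4f=y^4$, and \J4 fails.
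\end{proof}

To treat curved partitions we remove the curved edges one at a time. The essential step takes place at a singular point. There we have to create a prescribed jump along one half-branch of a curve, and along no other half-branch of the same curve.

\begin{lemma}\label{lem:branch}
Let $P\in\R[x,y]$ be irreducible, and let $\gamma$ be a half-branch of $\{P=0\}$ at a point $z$ that is not contained in a line. There is $\Psi\in\cN_2$ which, near $z$, is a polynomial on each sector cut out by $\gamma$ and finitely many rays from $z$, and whose pieces on the two sides of $\gamma$ differ by $P^2$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:branch}. \end{proof}

\begin{lemma}\label{lem:infty}
Let $P\in\R[x,y]$ be monic in $y$. Suppose that for $x>R-1$ its real roots in $y$ are simple and are given by continuous functions $\xi_1(x)<\dots<\xi_k(x)$. Then each function $P^2H(y-\xi_i(x))$ agrees with a network on $\{x\ge R\}$.
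\end{lemma}
\begin{proof} See Appendix~\ref{app:infty}. \end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Necessity is part of Lemma~\ref{lem:nec}. Conversely, let $f$ satisfy the three conditions. Choose a squarefree polynomial $A$ such that $f$ is a polynomial on each component of $\{A\ne0\}$. Suppose two pieces meet along an arc on which the irreducible factor $P$ of $A$ vanishes. By B\'ezout's theorem their difference is $q_1P$ for a polynomial $q_1$. Since $f\in C^1$, we have $q_1\nabla P=0$ on the arc, and $\nabla P$ has only finitely many zeros there. So the difference has the form $qP^2$.

\emph{Near a point.} Near any $z$, the set $\{A=0\}\setminus\{z\}$ consists of finitely many half-branches \cite[Section~9.5]{BCR}. For each curved one, subtract from $f$ the polynomial multiple of the network in Lemma~\ref{lem:branch} that cancels the jump across it. What remains agrees near $z$ with a spline $f^*$ all of whose lines pass through $z$. The jump of $f^*$ across each ray is divisible by the square of the equation of the ray, so $f^*\in C^1(\R^2)$. Since networks satisfy \Q, the function $Q_zf^*$ is a quadratic form, and Lemma~\ref{lem:slice}(b) gives \J2 at $z$. Every other point lies on at most one line, so $\Delta_2f^*=0$ there. By Theorem~\ref{thm:spline}, $f^*\in\cN_2$. Thus $f$ agrees with a network near $z$.

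\emph{Near infinity.} After a linear change of variables and a scaling, $A$ and its factors are monic in $y$. For large $R$, on $\{x\ge R\}$ the function $f$ is a polynomial plus a finite sum of terms $qP^2H(y-\xi(x))$. By Lemma~\ref{lem:infty} it agrees with a network there. The same holds on $\{x\le-R\}$. For large $S$, it is a polynomial on each of the half-strips $\{|x|\le R+1,\ \pm y\ge S\}$.

\emph{Gluing.} We use the partition of unity of \cite{Abd}. The network $\phi(t)=2\rho(t)-4\rho(t-\frac12)+2\rho(t-1)$ equals $0$ for $t\le0$ and $1$ for $t\ge1$. Differences of the functions $\phi(t/\delta-k)$ give a finite partition of unity on $\R$ in which two members are supported in $\{\pm t\ge R\}$, and the others in subintervals of $[-R-1,R+1]$ of length $2\delta$. Do the same with $S$, and let $(\phi_i)$ be the tensor products. By compactness, for small $\delta$ the function $f$ agrees with a network $\Phi_i$ on the support of each $\phi_i$. Then $f=\sum_i\phi_i\Phi_i\in\cN_2$.
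\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hessian}]
Suppose that networks $\Phi_n$ converge to $f$ in $W^{2,\infty}$ near $x$. Then $f$ is $C^1$ there, and the second difference quotients of $\Phi_n$ converge to those of $f$, uniformly for small $t$. So $Q_xf=\lim Q_x\Phi_n$ is a quadratic form. The first assertion now follows from Theorem~\ref{thm:main}. Condition \Q{} passes to affine planes, so Lemma~\ref{lem:slice} gives the necessity in the second assertion.

Conversely, let $f$ be a spline that satisfies \J1 and \J2. Write its hyperplanes as $\Pi_i=\{\lambda_i=0\}$, $i\le N$, with unit normals $n_i=\nabla\lambda_i$. The Hessian of $f$ jumps across $\Pi_i$ by $\kappa_i\,n_i\otimes n_i$, where $\kappa_i$ is a spline on $\Pi_i$. Its one-fold jumps are restrictions of polynomials $\partial_{n_i}^2\Delta_2f$, so $\kappa_i$ is continuous by \J2.

Fix a ball, a larger concentric ball $B$, and $\delta>0$. Choose polynomials $q_i$ with $|\kappa_i-q_i|\le\delta$ on $\Pi_i\cap B$, and let $g=f-\frac12\sum_iq_i\rho(\lambda_i)$. A generic segment crosses each hyperplane at most once, so
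\[
|D^2g(x)-D^2g(x')|\le N\delta+C_g|x-x'|\qquad\text{for almost all }x,x'\in B .
\]
A sufficiently fine mollification of $g$ is therefore within $(N+1)\delta$ of $g$ in $W^{2,\infty}$ on the smaller ball. It can in turn be approximated in $C^2$ by polynomials, which are networks.
\end{proof}

\appendix
\section{Proofs for Section~\ref{sec:main}}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:nec}}\label{app:nec}

By induction over the layers, every $g\in\cN_d$ is a $C^1$ piecewise polynomial. Fix $x$. For each $h$ and small $t\ge0$ we have a finite expansion
\[
g(x+th)=\sum_kg_k(h)t^k,\qquad g_0=g(x),\quad g_1(h)=\nabla g(x)\cdot h .
\]
Thus $Q_xg(h)=g_2(h)+g_2(-h)$. The function $Q_x\rho(g)$ equals $2g_0Q_xg+2g_1^2$ if $g_0>0$, equals $g_1^2$ if $g_0=0$, and vanishes if $g_0<0$. Hence \Q{} follows by induction.

For $k\ge1$, let $\cF_k$ be the span of the products of a homogeneous polynomial of degree $k$ with at most $k-1$ factors $H(\ell)$, where the $\ell$ are nonzero linear forms. We claim that, up to null sets, $g_k\in\cF_k$ for $1\le k\le3$, and for all $k\ge1$ if the network is regular. The claim holds for affine functions and is preserved by linear combinations. To pass from $g$ to $\rho(g)$, note that every term of $S_k=\sum_{0<i<k}g_ig_{k-i}$ has at most $k-2$ Heaviside factors. Almost everywhere,
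\[
\rho(g)_k=\begin{cases}2g_0g_k+S_k&\text{if }g_0>0,\\ H(g_1)S_k&\text{if }g_0=0\text{ and }\nabla g(x)\ne0,\\ 0&\text{if }g_0<0.\end{cases}
\]
In the remaining case $g_0=0$ and $\nabla g(x)=0$. This does not occur in a regular network. In any network it gives $\rho(g)(x+th)=O(t^4)$, so the coefficients with $k\le3$ vanish. The claim follows.

The sign of a nonzero linear form at $h_s(\epsilon)$, for small $\epsilon$, depends on only one of the signs $s_i$. A product of fewer than $j$ Heaviside factors is therefore independent of one of $s_1,\dots,s_j$. So the $j$-fold jumps at the origin vanish on $\cF_k$ for $k\le j$, and also on constants. If $f$ is a spline, the part of $\Delta_jf$ of degree $k$ at $x$ is the $j$-fold jump of $f_k$ at the origin. This proves \J j in the stated cases.\qed

\subsection{Proof of Lemma~\ref{lem:euler}}\label{app:euler}

Let $p(t)=\prod_k(y_k-t)_+$. For almost every $t$,
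\[
\frac{d}{dt}\bigl(tp(t)\bigr)=(n+1)p(t)-\sum_{k=1}^ny_kH(y_k-t)\prod_{i\ne k}(y_i-t)_+ .
\]
Write $y^k$ for $y$ with its $k$th entry removed, and $y^k-y_k$ for the result of subtracting $y_k$ from each remaining entry. Integration over $[0,z_+]$ gives
\begin{equation}\label{eq:euler}
(n+1)D(z;y)=z_+\prod_{k=1}^n(y_k-z)_++\sum_{k=1}^n(y_k)_+\bigl[D(z;y^k)-D(z-y_k;y^k-y_k)\bigr].
\end{equation}
Since $D=z_+$ for $n=0$, the assertion about $D$ follows by induction. As $G(y)=D(y_1;y)$, we also get $\cB_{-1}\subset\cB_0$.

Next we show that
\begin{equation}\label{eq:cut}
\ell_+h\in\Nreg_d\quad\text{whenever $\ell$ is affine and $h\in\Nreg_d$ vanishes on }\{\ell=0\}.
\end{equation}
This is clear for constant $\ell$. Otherwise, since $\nabla h$ grows at most polynomially, there is a polynomial $w\ge1$ with $|h|\le\frac12w|\ell|$. The functions $w\ell\pm h$ have the sign of $\ell$, and their absolute values are at least $|\ell|/2$. So $0$ is a regular value of both, and
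\[
4w\,\ell_+h=\rho(w\ell+h)-\rho(w\ell-h)\in\Nreg_d .
\]
The same holds with $w+1$ in place of $w$. Subtraction proves \eqref{eq:cut}.

For $n=1$ we have $G=\rho/2$. For $n\ge2$, letting $z\to\infty$ in \eqref{eq:euler} gives
\[
(n+1)G(y)=\sum_{k=1}^n(y_k)_+\bigl[G(y^k)-G(y^k-y_k)\bigr].
\]
The $k$th bracket vanishes when $y_k=0$. Substituting $y_k=\ell_k(x)$ and using \eqref{eq:cut} completes the induction.\qed

\subsection{Proof of Lemma~\ref{lem:branch}}\label{app:branch}

We will use the identity
\begin{equation}\label{eq:square}
\tfrac12\rho(g+p)+\tfrac12\rho(g-p)-\rho(g)=H(g)\,p^2\qquad\text{if }|p|\le|g| .
\end{equation}
So the task is to find a network $g$ that changes sign along the given half-branch and is nowhere too small. Throughout this subsection, all statements refer to a sufficiently small neighborhood of the origin.

Let $\xi(x)=\sum_jc_jx^{j/n}$ be a convergent Puiseux series, defined for small $x\ge0$. Here $n$ is its \emph{index}, the least common denominator of the exponents that occur, with $n=1$ for $\xi=0$. Its \emph{conjugates} $\xi_\omega=\sum_jc_j\omega^jx^{j/n}$, where $\omega^n=1$, are distinct. Call $\xi$ \emph{flat} if its coefficients are real and all its exponents exceed $1$. In that case we extend $\xi$ and its conjugates by zero to $x<0$, and put
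\[
a_\xi=\prod_\omega\bigl(y-\xi_\omega(x)\bigr),\qquad
W_\xi=\prod_\omega\bigl(|y-\xi(x)|+|\xi(x)-\xi_\omega(x)|\bigr).
\]
The function $a_\xi$ is real, and $|a_\xi|\le W_\xi$. Let $\sigma_\xi$ be the sign of $\partial_ya_\xi(x,\xi(x))$ for small $x>0$.

\begin{lemma}\label{lem:puiseux}
For every flat $\xi$ there are nonnegative $u_+,u_-\in\cN_2$ such that $u_\pm=0$ where $\pm(y-\xi(x))\le0$, and such that
\begin{equation}\label{eq:major}
g_\xi:=\sigma_\xi a_\xi+u_+-u_-\quad\text{satisfies}\quad\sgn(y-\xi(x))\,g_\xi\gtrsim W_\xi .
\end{equation}
If $\xi$ is a finite sum, then $g_\xi\in\cN_2$.
\end{lemma}

\begin{proof}
If $\xi$ is a finite sum, then $a_\xi=y^n+\sum_{j=1}^np_j(x_+)y^{n-j}$ with real polynomials $p_j(x)=o(x^j)$. These are divisible by $x^2$, so $p_j(x_+)$ is a polynomial times $\rho(x)$. This proves the last assertion.

We prove \eqref{eq:major} by induction on $n$. For $n=1$ take $u_\pm=0$. For $n>1$, let $\kappa$ be the first exponent at which the common denominator of the exponents so far reaches $n$. Write
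\[
\xi=\eta+bx^\kappa+o(x^\kappa),
\]
where $\eta$ is the sum of the earlier terms. Then $\eta$ is flat and finite, and has index $m=n/e$ for an integer $e\ge2$ that is prime to $n\kappa$. After the reflection $y\mapsto-y$, we may assume $b>0$. We have
\begin{equation}\label{eq:conj}
\xi_\omega=\eta_{\omega^e}+\omega^{n\kappa}bx^\kappa+o(x^\kappa).
\end{equation}
If $m>1$, let $\lambda<\kappa$ be the exponent that plays the role of $\kappa$ for $\eta$. Every other conjugate of $\eta$ differs from $\eta$ at an exponent at most $\lambda$. So there is $c>0$ with $|\xi-\xi_\omega|\ge cx^\lambda$ for $x>0$ whenever $\omega^e\ne1$. Choose $0<\epsilon\le c/4$ smaller than the absolute value of the coefficient of $x^\lambda$ in $\eta$.

Put $Y=y-\eta(x)$, and consider the regions
\[
\text{(I)}\ \ x>0,\ -\tfrac b2x^\kappa<Y<\epsilon x^\lambda;\qquad
\text{(II)}\ \ Y\le-\tfrac b2x_+^\kappa;\qquad
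\text{(III)}\ \ Y\ge\epsilon x_+^\lambda .
\]
If $m=1$, we omit (III) and the upper bound in (I).

In (I) we have $|y-\xi_\omega|\gtrsim|\xi-\xi_\omega|$ for every $\omega\ne1$. For $\omega^e\ne1$ this holds because $|y-\xi|\le\frac c2x^\lambda$. For $\omega^e=1$ it follows from \eqref{eq:conj}, because $\omega^{n\kappa}b$ is either nonreal or equal to $-b$. By the triangle inequality, $|a_\xi|\gtrsim W_\xi$ in (I). Moreover, $a_\xi/(y-\xi)$ has no zero in this connected region, so its sign there is $\sigma_\xi$. Thus \eqref{eq:major} holds in (I) for any nonnegative $u_\pm$ with the required supports.

In (II) and (III) we have $|Y|\gtrsim x_+^\kappa$. By \eqref{eq:conj}, the factor of $W_\xi$ that belongs to $\omega$ is $\lesssim|Y|+|\eta-\eta_{\omega^e}|$. Therefore
\begin{equation}\label{eq:gain}
W_\xi\lesssim W_\eta^{\,e}\lesssim W_\eta^2 .
\end{equation}
Here the inequality $e\ge2$ pays for the square in the activation.

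Take $u_-=C\rho(-g_\eta)$, which is a network by induction. It vanishes for $y\ge\eta$, and hence for $y\ge\xi$. By \eqref{eq:gain}, it is at least $2W_\xi$ in (II) if $C$ is large. Since $|a_\xi|\le W_\xi$, this gives \eqref{eq:major} in (II).

If $m>1$, let $\theta=\eta+\frac\epsilon2x^\lambda$. This series has the same exponents as $\eta$, and $\theta\ge\xi$. In (III) we have $y-\theta\ge Y/2$, and so $W_\eta\lesssim W_\theta$. The network $u_+=C\rho(g_\theta)$ vanishes for $y\le\xi$, and gives \eqref{eq:major} in (III) in the same way.

If $m=1$, take $u_+=0$. Letting $y\to\infty$ in (I) shows that $\sigma_\xi=1$. On the remaining set $\{x\le0,\ y>0\}$ we then have $g_\xi=y^n=W_\xi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:branch}]
Move $z$ to the origin. Choose linear coordinates in which $\gamma$ is tangent to the positive $x$-axis and the $y$-axis is not in the tangent cone of $P$. By the Weierstrass preparation theorem and Puiseux's theorem \cite[Chapter~2]{Wall},
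\[
P=E\prod_{i=1}^N\bigl(y-\zeta_i(x)\bigr)\qquad(x\ge0).
\]
Here $E$ is analytic with $E(0)\ne0$, $N=\ord_0P$, and the $\zeta_i=O(x)$ are distinct Puiseux series, forming a set that is closed under taking conjugates. For small $x>0$, the real roots are those with real coefficients. The half-branch $\gamma$ is the graph of a flat root $\xi$. Let $\sigma$ be the sign of $\partial_yP$ on $\gamma$.

Since $P(x,0)$ is divisible by $x^2$, the function
\[
\tilde P(x,y)=P(x,y)-P(\min(x,0),0)
\]
is a network. It equals $P$ for $x\ge0$, and vanishes on the graph of the extended function $\xi$. It suffices to find $g\in\cN_2$ with
\begin{equation}\label{eq:goal}
\sgn(y-\xi(x))\,g\ge|\tilde P| .
\end{equation}
Indeed, \eqref{eq:square} then gives a network $\Psi$ that equals $\tilde P^2H(y-\xi(x))$ near the origin, and this has the required form. If $N=1$, we take $g=\sigma\tilde P$.

Let $N\ge2$ and $r=|x|+|y|$. Choose $\epsilon>0$ so small that the only real roots in the sector $\Sigma=\{|y|<2\epsilon x\}$ are the flat ones, and put
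\[
v=\rho(y-\epsilon x)-\rho(-y-\epsilon x).
\]
We have $yv\ge0$, and $v=0$ for $|y|\le\epsilon x$. Hence $(y-\xi)v\ge0$. For $x\le0$ we have $|v|\ge|y|(|y|+\epsilon|x|)$ and $|\tilde P|=|P(x,y)-P(x,0)|\lesssim|y|r$. For $|y|\ge2\epsilon x>0$ we have $|v|\ge y^2/4$ and $|P|\lesssim r^2$. So $|v|\gtrsim|\tilde P|$ outside $\Sigma$.

Inside $\Sigma$, the function $\sigma P$ has the sign of $y-\xi$ as far as the neighboring real roots. Suppose that there is a next real root $\xi'>\xi$ and that it is flat. We construct a nonnegative network $U_+$ that vanishes for $y\le\xi(x)$ and satisfies $U_+\gtrsim|P|$ for $x>0$, $y\ge\xi'(x)$.

\emph{Case 1: $\xi'$ is a conjugate of $\xi$.} A real conjugate $\xi_\omega$ must have $\omega^2=1$. So $\xi$ and $\xi'$ are the only real roots of $a_\xi$, and $\sigma_\xi a_\xi\le0$ for $y\ge\xi'$. By \eqref{eq:major}, the network $U_+=u_+$ satisfies $U_+\gtrsim W_\xi\ge|a_\xi|\gtrsim|P|$ there.

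\emph{Case 2: $\xi'$ is not a conjugate of $\xi$.} Then $|P|\lesssim|a_\xi a_{\xi'}|$. Let $K$ be a large integer. Truncate $\xi$ and $\xi'$ after the exponent $K$, add $x^K$ to the first and subtract $x^K$ from the second. This gives finite flat series $\theta,\theta'$ with $\xi<\theta<\theta'<\xi'$ for $x>0$. For large $K$, the indices and the leading terms of the differences between conjugates are unchanged, and $\theta-\xi\le\frac12(\xi'-\xi)$. Hence $W_\xi\lesssim W_\theta$ and $W_{\xi'}\lesssim W_{\theta'}$ for $y\ge\xi'$. In that region,
\[
|P|\lesssim W_\theta W_{\theta'}\le W_\theta^2+W_{\theta'}^2\lesssim\rho(g_\theta)+\rho(g_{\theta'})=:U_+ .
\]
This network vanishes for $y\le\xi(x)$ by \eqref{eq:major}.

If there is no such root $\xi'$, put $U_+=0$. Construct $U_-$ in the same way below $\xi$. Each of $v$, $U_+$ and $-U_-$ is zero or has the sign of $y-\xi$. Wherever $\sigma\tilde P$ has the opposite sign, one of them is $\gtrsim|\tilde P|$ in absolute value. So $g=\sigma\tilde P+C(v+U_+-U_-)$ satisfies \eqref{eq:goal} for large $C$.
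\end{proof}

\subsection{Proof of Lemma~\ref{lem:infty}}\label{app:infty}

We use two standard facts. Every open semialgebraic set is a finite union of sets $\bigcap_j\{p_{lj}>0\}$, each defined by finitely many polynomials \cite[Theorem~2.7.2]{BCR}. Every continuous semialgebraic function on a closed semialgebraic set is bounded by a positive polynomial \cite[Proposition~2.6.2]{BCR}.

By the first fact, there are networks $u_\pm$ of the form $\sum_l\prod_j\rho(p_{lj})$ that are positive on $\{x>R-1,\ \pm(y-\xi_i(x))>0\}$ and zero elsewhere. Let $Z$ be the closed set of points with $x\ge R$ and either $y\ge\xi_{i+1}(x)$ or $y\le\xi_{i-1}(x)$; a condition is omitted if its root does not exist. By the second fact, $|P|\le w(u_++u_-)$ on $Z$ for a positive polynomial $w$. On $\{x\ge R\}\setminus Z$, the function $\sigma P$ has the sign of $y-\xi_i$ for a fixed $\sigma=\pm1$. Thus $g=\sigma P+2w(u_+-u_-)$ satisfies $\sgn(y-\xi_i)g\ge|P|$ for $x\ge R$, and \eqref{eq:square} applies.\qed

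\section{A Fourier criterion for ReQU networks}\label{app:fourier}

For compactly supported splines, the jump conditions combine into one condition that makes no reference to the partition. We write $\hat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$.

\begin{theorem}\label{thm:fourier}
A compactly supported spline $f$ on $\R^d$ belongs to $\Nreg_d$ if and only if
\[
\int_{\R^d}|\hat f(\xi)|^{1/2}\,d\xi<\infty .
\]
For $d\le3$ the same holds with $\cN_d$ in place of $\Nreg_d$.
\end{theorem}

\begin{proof}
Let $\cW$ be the class of functions that agree on each compact set with some series $\sum_kc_ke^{i\omega_k\cdot x}$, where the $\omega_k$ are real vectors and $\sum_k|c_k|^{1/2}<\infty$. It is an algebra, contains the smooth functions, and is preserved by affine substitutions.

A bounded compactly supported $f$ agrees almost everywhere with a function in $\cW$ if and only if $\hat f\in L^{1/2}$. In one direction, multiplication by a smooth cutoff $\chi$ gives $\hat f=\sum_kc_k\hat\chi(\cdot-\omega_k)$. In the other, for each $\delta>0$ Fubini's theorem gives $\xi_0$ with $\sum_{k\in\mathbb Z^d}|\hat f(\xi_0+\delta k)|^{1/2}<\infty$, and we expand $e^{-i\xi_0\cdot x}f$ in a Fourier series on a cube of side $2\pi/\delta$. By Theorem~\ref{thm:spline}, it remains to show that a spline lies in $\cC_{-1}$ if and only if it lies in $\cW$.

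\emph{The jump conditions imply $f\in\cW$.} By Proposition~\ref{prop}, it suffices to show that $G\in\cW$. On a compact set, $G(y)=\int_0^T\prod_l\psi(y_l-t)\,dt$, where $\psi$ is periodic, continuous and piecewise affine, and equals $t_+$ on a long interval. Put $b(k)=(1+|k|)^{-1}$. The Fourier coefficients of this periodic function of $y$ are $O\bigl(b(k_1+\dots+k_n)\prod_lb(k_l)^2\bigr)$. The sum of their square roots is therefore $\lesssim\sum_{k\in\mathbb Z}b(k)^{1/2}\,b^{*n}(k)$. This is finite, since $b^{1/2}\in\ell^3$ and, by Young's inequality, the $n$-fold convolution $b^{*n}$ lies in $\ell^{3/2}$.

\emph{A spline $f\in\cW$ satisfies the jump conditions.} The spline is continuous, and its restrictions to affine subspaces lie in $\cW$. By Lemma~\ref{lem:slice}(a), it suffices to prove \J d in each dimension $d$. We may take $x=0$ and the standard basis. Near the origin $f=\sum_kf_k$, where $f_k=\sum_Cq_{k,C}\mathbf 1_C$. Here $q_{k,C}$ is homogeneous of degree $k$, and the simplicial cones $C$ subdivide the coordinate orthants. If $C$ has generators $v_1,\dots,v_d$, put
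\[
S_C(z)=\frac{|\det(v_1,\dots,v_d)|}{\prod_l(v_l\cdot z)},\qquad R_k=\sum_Cq_{k,C}(-\partial)S_C .
\]
Away from finitely many hyperplanes, the tempered distribution $\hat f_k$ equals $R_k(i\xi)$.

We claim that $\Delta_df_k\ne0$ implies $R_k\ne0$. Expand in Laurent series for $|z_1|\gg\dots\gg|z_d|$, and let $\iota(v)$ be the position of the first nonzero entry of $v$. Let $C$ lie in the orthant with signs $s$. If the numbers $\iota(v_l)$ are distinct, the generators form a triangular matrix. Then $h_s(\epsilon)\in C$ for small $\epsilon$, and the coefficient of $(z_1\cdots z_d)^{-1}$ in $S_C$ is $s_1\cdots s_d$.

If they are not distinct, some value $j$ is missed. Then $|x_j|\lesssim\sum_{l<j}|x_l|$ on $C$, so $h_s(\epsilon)\notin C$ for small $\epsilon$. Also, by linear independence, there is $j'$ such that more than $j'$ generators have $\iota\le j'$. Every monomial of $S_C$ then has degree less than $-j'$ in $z_1,\dots,z_{j'}$, so $(z_1\cdots z_d)^{-1}$ does not occur.

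By homogeneity, no other monomial of any $S_C$ has all its exponents negative, and differentiation never turns a nonnegative exponent into a negative one. So the part of $R_k$ with all exponents negative is $(\Delta_df_k)(-\partial)(z_1\cdots z_d)^{-1}$. This proves the claim.

If all $R_k$ vanish we are done. Otherwise, let $k$ be minimal with $R_k\ne0$, and let $\chi$ be a smooth cutoff with small support and $\chi(0)=1$. For each $l$, the function $T^{l+d}\widehat{\chi f_l}(T\xi)$ is the convolution of $\hat f_l$ with a Schwartz approximate identity. Away from the hyperplanes it tends to $R_l(i\xi)$ as $T\to\infty$, and it decays faster than every power of $T$ if $R_l=0$. Hence $T^{k+d}\widehat{\chi f}(T\xi)\to R_k(i\xi)$ almost everywhere. By Fatou's lemma, for large $T$,
\[
\int_{T\le|\xi|\le2T}|\widehat{\chi f}|^{1/2}\gtrsim T^{(d-k)/2}.
\]
Since $\chi f\in\cW$, the left side tends to zero, and so $k>d$. By the claim, $\ord_0\Delta_df\ge d+1$.
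\end{proof}

\end{document}
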